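\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dc}{d^{\rm cert}}
\newcommand{\dph}{d^{\rm phys}}
\newcommand{\kpf}{\kappa_{\rm PF}}
\newcommand{\ksf}{\kappa_{\rm saf}}
\newcommand{\nin}{n_{\rm in}}

\begin{document}

\title{Tight Certified Safety Radii for Wasserstein Distributionally Robust
Small-Signal Stability-Constrained AC Optimal Power Flow via Sparse-Lattice
Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wasserstein chance constraint in stability-constrained AC optimal power
flow is only as accurate as the sample-to-failure distances supplied to it.
Zhang and Chen bounded these distances from below with a conic certificate
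built around one power-flow solution per sample. Their radius is safe, but
it can be an arbitrarily small fraction of the distance. This paper makes
the guarantee two-sided in the same model. With $m$ uncertain quantities,
level $k$ of the proposed certificate uses at most $(2m+1)^k$ power-flow
solutions on a sparse lattice and is jointly convex in dispatch and radius.
The lattice is too sparse to cover the uncertainty ball by local
certificates. A dimension-free covariance bound nevertheless yields
existence, regularity, and safety of the equilibrium on the whole ball. The
radii converge to the exact distance on every instance. When the first
failure is a transversal loss of a safety margin, the relative gap is
$O(\min\{1/k,m/k^2\})$, which gives a polynomial-time approximation scheme
under bounded conditioning. For radial AC networks, we show that the
exponent of this scheme is nearly optimal unless 3-SAT can be solved in
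time $2^{O(n^c)}$ for some $c<1$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} much of the distance from a forecast-error sample to
failure can be certified? A 1-Wasserstein chance constraint depends on the
system only through these distances \cite{ckw}, so an underestimate can
exclude dispatches that meet the risk requirement. In AC optimal power flow
(OPF) with small-signal stability constraints, failure is defined through a
nonlinear power-flow (PF) branch. A valid radius must exclude loss of that
branch, a singular Jacobian, a limit violation, and instability throughout
a high-dimensional ball.

Zhang and Chen \cite[Th.~2]{zc} gave finite conic conditions under which a
radius $r$ satisfies
\begin{equation}
0\le r\le\dc\le\dph .
\label{eq:onesided}
\end{equation}
Here, $\dc$ is the weighted-$\ell_1$ distance to failure when stability is
tested by a fixed positive-semidefinite (PSD) pencil, and $\dph$ is the
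distance for the dynamic model itself. Their theorem does not bound
$r/\dc$ from below, and Section~\ref{sec:cases} shows that this ratio can
be arbitrarily small. We extend the certificate so that any prescribed
fraction of the distance can be certified, and we bound the cost of doing
so from both sides.

\subsection{Related Work and Positioning}

Fixed-point solvability regions \cite{dnt} and robust convex restrictions
\cite{lee} enclose uncertain equilibria in one set around a known solution.
Degree theory gives inner and outer bounds on robust feasibility margins
\cite{dklr}, and related box tests certify AC contingency screening
\cite{thacker}. The closest work is \cite{zc}, from which we take the model,
the branch convention, the contraction tube, and the adjoint elimination.
To our knowledge, these methods do not attain a prescribed relative
accuracy at polynomial cost.

A second line of work validates entire solution branches. It applies a
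uniform Newton--Kantorovich argument on simplicial decompositions
\cite{glp}, or to polynomial approximations of the solution and of the
inverse Jacobian \cite{breden,bh}. We borrow the idea of interpolating both
objects. The new element is an error estimate that uses only differences
between neighboring nodes and has no dimension factor. It avoids a fine
decomposition of the ball, whose size would be exponential in $m$.

Sparse grids also give approximation schemes for explicit polynomials over
the simplex \cite{bdk,dlp} and for Lipschitz problems with an $\ell_1$
constraint \cite{ma}. The reading of Bernstein approximation as an
expectation over grid points appears in \cite{dls}. Recent covers for
families of polynomials have quasi-polynomial size, with an exponent that
is logarithmic in the size of the family and quadratic in $1/\epsilon$
\cite{bccf}. These results assume that the function is defined on the whole
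domain. For a PF branch, this is part of what must be certified.

\subsection{Research Gap and Contributions}

The missing object is a certificate that stays convex in the dispatch,
proves existence of the branch, and approaches the exact distance without
exponential cost in $m$. The contributions are as follows.

\begin{itemize}
\item \emph{Lattice-to-ball containment:}
Conditions at the nodes of a sparse lattice certify the whole sample ball
(Theorems~\ref{thm:pf} and~\ref{thm:safe}). Theorem~2 of \cite{zc} is
recovered when all nodes share one anchor.

\item \emph{Two-sided radius guarantee:}
The level-$k$ radius $r_k$ converges to $\dc$ on every instance. For a
$K$-transversal instance (Section~\ref{sec:indices}) and $k\ge24K$,
Theorem~\ref{thm:main} gives
\[
\Bigl(1-5K\min\Bigl\{\frac1k,\frac m{k^2}\Bigr\}\Bigr)\dc\le r_k\le\dc .
\]
A Lyapunov lift extends the convergence to $\dph$.

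\item \emph{Near-optimal complexity:}
On inputs of size $\nin$, relative accuracy $\epsilon$ costs
$\nin^{O(K/\epsilon)}$ operations. Under a hypothesis on 3-SAT, the exponent
cannot be lowered to a smaller power of $1/\epsilon$ or of the PF condition
index (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:model} states the model, and Section~\ref{sec:radii} proves
the radius guarantees. Section~\ref{sec:master} treats the Wasserstein
distributionally robust OPF (WDRO-OPF) and the lower bound.
Section~\ref{sec:cases} gives two closed-form studies.

\section{Problem Formulation and Distance-Based Risk}
\label{sec:model}

\subsection{Affine--Quadratic Model and Sample-Safe Radius}

Let $u$ be the dispatch, $\xi\in\mathbb R^m$ the forecast error, and
$x\in\mathbb R^{n_x}$ the steady state, with $n_x$ equilibrium equations
$F(x,u,\xi)=0$. A symmetric block-diagonal matrix $\mathsf M(x,u,\xi)$
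collects the stability pencil and the operating-limit blocks without
numerical margins. Safety is then expressed by $\mathsf M\succ0$. As in
\cite{zc}, each of $F$ and $\mathsf M$ is a quadratic function of $x$ plus an
affine function of $(u,\xi)$. Suppressing $(u,\xi)$, we have
\begin{equation}
\begin{aligned}
F(x+y)&=F(x)+J(x)y+Q(y,y),\\
\mathsf M(x+y)&=\mathsf M(x)+\mathsf L(x)y+\mathsf Z(y,y),
\end{aligned}
\label{eq:expand}
\end{equation}
where $Q$ and $\mathsf Z$ are fixed symmetric bilinear maps. Hence
$J(x+y)=J(x)+2Q(y,\cdot)$ and
$\mathsf L(x+y)=\mathsf L(x)+2\mathsf Z(y,\cdot)$. The matrices
$B=\nabla_uF$ and $C=\nabla_\xi F$ are constant.

Fix a sample $\widehat\xi$ with target-branch root $x^c$, and a nonsingular
metric matrix $D$. Put
$\mathcal B(r)=\{\xi:\|D(\xi-\widehat\xi)\|_1\le r\}$. As in \cite{zc}, the
branch label is inherited by regular continuation from $x^c$. The inclusion
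$\mathcal B(r)\subseteq\mathcal S^{\rm cert}(u)$ in the certified safe set
therefore means that there is a continuous map $x_{\rm PF}$ on
$\mathcal B(r)$, with $x_{\rm PF}(\widehat\xi)=x^c$, along which
\begin{equation}
F=0,\qquad \det J\ne0,\qquad \mathsf M\succ0 .
\label{eq:safeball}
\end{equation}
This map is unique and smooth by the implicit-function theorem. The safe
set is open, so the inclusion holds exactly when $r<\dc$.

The set $\mathcal S^{\rm phys}(u)$ and the distance $\dph$ are defined in the
same way, with the pencil replaced by Hurwitz stability of the
symmetry-reduced linearization $A_{\rm dyn}$. We keep the standing
assumption of \cite{zc} that the pencil is a valid stability certificate,
so that $\mathcal S^{\rm cert}(u)\subseteq\mathcal S^{\rm phys}(u)$.

\subsection{Curvature and Condition Indices}
\label{sec:indices}

Fix positive weights $\omega_j$ and write $\|y\|=\max_j|y_j|/\omega_j$.
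Operators on states carry the induced norm, and safety matrices carry the
spectral norm $\|\cdot\|_2$. Where $J(x)$ is nonsingular, define
\begin{equation}
\begin{aligned}
A_x&=J(x)^{-1}, & G_x&=A_xQ,\\
\Lambda_x&=\mathsf L(x)A_x, & \mathsf R_x&=\mathsf Z-\Lambda_xQ .
\end{aligned}
\end{equation}
The last two are the adjoint and the matrix remainder of \cite{zc}. With
entrywise absolute values and standard basis vectors $\mathbf e_j$, set
\begin{equation}
\begin{aligned}
\gamma(x)&=\bigl\|\textstyle\sum_{j,l}\omega_j\omega_l
 |G_x(\mathbf e_j,\mathbf e_l)|\bigr\|,\\
\theta(x)&=\bigl\|\textstyle\sum_{j,l}\omega_j\omega_l
 |\mathsf R_x(\mathbf e_j,\mathbf e_l)|\bigr\|_2,\\
\sigma(x)&=\max_j\|A_xCD^{-1}\mathbf e_j\|.
\end{aligned}
\label{eq:majorants}
\end{equation}
Then $\|G_x(y,y')\|\le\gamma(x)\|y\|\|y'\|$ and
$\|\mathsf R_x(y,y')\|_2\le\theta(x)\|y\|\|y'\|$.

For $0\le r<\dc$, let $\gamma_r,\theta_r,\sigma_r$ be the maxima of
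\eqref{eq:majorants} along the branch over $\mathcal B(r)$. Let $\lambda_r>0$
be the least eigenvalue of $\mathsf M$ there. The \emph{condition indices}
\begin{equation}
\kpf(r)=(r\sigma_r\gamma_r)^2,\qquad
\ksf(r)=(r\sigma_r)^2\theta_r/\lambda_r
\end{equation}
are finite by compactness. They enter the tightness analysis only and need
not be known to check a certificate.

An instance with $0<\dc<\infty$ is \emph{$K$-transversal} if
\begin{equation}
\kpf(r)\le K,\qquad \ksf(r)\le\frac{K}{1-r/\dc}
\label{eq:transversal}
\end{equation}
for all $r<\dc$. Such a $K$ exists whenever the branch extends regularly to
$\mathcal B(\dc)$ and $\lambda_r$ is at least a positive multiple of $\dc-r$.

\subsection{Wasserstein Risk Aggregation}

Consider $N$ samples with distances $\dc_i$, a risk level $\alpha\in(0,1)$,
and the 1-Wasserstein ball of radius $\rho>0$ around the empirical
distribution, with cost $\|D\cdot\|_1$. By \cite{ckw}, the worst-case failure
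probability is at most $\alpha$ if and only if there are $t,s_i\ge0$ with
\begin{equation}
\dc_i\ge t-s_i\ \ \forall i,\qquad
\rho+\frac1N\sum_{i=1}^Ns_i\le\alpha t .
\label{eq:risk}
\end{equation}

\section{Tight Sample-Safe Radii}
\label{sec:radii}

The construction writes each point of the ball as the mean of a random
lattice node. States, inverse Jacobians, and adjoints are averaged with the
same probabilities. Because the model is quadratic, every error caused by
averaging is a covariance. These covariances are small even when the random
node is far from its mean.

\subsection{Sparse Lattice and Covariance Bound}

For a level $k\ge1$, define
\[
\mathcal A_k=\{a\in\mathbb Z^m:\|a\|_1\le k\},\qquad
\xi_a=\widehat\xi+\frac rkD^{-1}a .
\]
There are at most $\min\{(2m+1)^k,(2k+1)^m\}$ nodes. Write $a\sim a'$ if
$\|a-a'\|_1\le2$, and put $\nu=\min\{k,m\}$. For $m\gg k$ the nodes do not
form a fine net: the point $(1/m,\ldots,1/m)$ has $\ell_1$ distance at least
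$1-k/m$ from every $a/k$.

Given $\|q\|_1\le1$, we draw a node by stratified sampling. Divide $[0,k]$
into consecutive intervals of lengths $k|q_1|,\ldots,k|q_m|$ and
$k(1-\|q\|_1)$. Label them
$\operatorname{sign}(q_1)\mathbf e_1,\ldots,\operatorname{sign}(q_m)\mathbf e_m$
and $0$. Independently for $l=1,\ldots,k$, let $V_l$ be the label of a
uniform point of $[l-1,l]$, and set $\mathbf a=\sum_lV_l$.

Then $\mathbf a\in\mathcal A_k$ and $\E\mathbf a=kq$. The law of $\mathbf a$ is
continuous in $q$, and $\mathbf a=0$ when $q=0$. At most $\nu$ of the $V_l$
are nonconstant, since there are at most $m$ division points.

For node data $X_a$, write $\bar X=\E X_{\mathbf a}$. For a bilinear map
$\mathcal T$ into a normed space, write
\[
\Cov_{\mathcal T}(X,Y)=\E\,\mathcal T(X_{\mathbf a},Y_{\mathbf a})
-\mathcal T(\bar X,\bar Y).
\]
The subscript is omitted when $\mathcal T$ is composition or application of
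linear maps. The next bound is a bilinear form of the classical
Efron--Stein argument \cite{es}.

\begin{lemma}[Dimension-free covariance bound]
\label{lem:cov}
If $\|\mathcal T(X_a-X_{a'},Y_b-Y_{b'})\|\le c$ for all $a\sim a'$ and
$b\sim b'$, then $\|\Cov_{\mathcal T}(X,Y)\|\le\nu c/2$.
\end{lemma}

\begin{proof}
Let $X^l=\E[X_{\mathbf a}\mid V_1,\ldots,V_l]$. Let $\widetilde X^l$ be the
same function with $V_l$ replaced by an independent copy. Define $Y^l$ and
$\widetilde Y^l$ with the same copy. Cross terms between distinct martingale
increments have mean zero, so
\begin{align*}
\Cov_{\mathcal T}(X,Y)
&=\textstyle\sum_l\E\,\mathcal T(X^l-X^{l-1},Y^l-Y^{l-1})\\
&=\tfrac12\textstyle\sum_l\E\,\mathcal T(X^l-\widetilde X^l,Y^l-\widetilde Y^l).
\end{align*}
Changing $V_l$ moves $\mathbf a$ to a neighbor. Thus each argument in the last
line is a convex combination of differences between neighbors. By
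bilinearity, each summand has norm at most $c$. It vanishes when $V_l$ is
constant.
\end{proof}

Differences of inverses and adjoints are controlled by two exact
identities.

\begin{lemma}[Change of anchor]
\label{lem:anchor}
If $J(x)$ and $J(x')$ are nonsingular, then
\begin{align*}
A_x-A_{x'}&=-2G_x(x-x',A_{x'}\,\cdot),\\
\Lambda_x-\Lambda_{x'}&=2\mathsf R_x(x-x',A_{x'}\,\cdot).
\end{align*}
\end{lemma}

\begin{proof}
The left-hand sides equal $A_x(J(x')-J(x))A_{x'}$ and
$(\Lambda_xJ(x')-\mathsf L(x'))A_{x'}$. Substitute
$J(x')=J(x)-2Q(x-x',\cdot)$ and
$\mathsf L(x')=\mathsf L(x)-2\mathsf Z(x-x',\cdot)$, and use
$\Lambda_xJ(x)=\mathsf L(x)$.
\end{proof}

\subsection{Branch-Preserving Lattice PF Tube}

Assign to each node a fixed \emph{anchor} $x_a$ with nonsingular
$J_a=J(x_a)$. Anchors need not be exact roots. Abbreviate $A_a=A_{x_a}$, and
likewise $G_a,\Lambda_a,\mathsf R_a$. The quantities
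\[
F_a=F(x_a,u,\xi_a),\qquad \mathsf M_a=\mathsf M(x_a,u,\xi_a)
\]
are affine in $(u,r)$. The anchors determine the constants
\begin{equation}
\begin{aligned}
\gamma&=\max_a\gamma(x_a), & \theta&=\max_a\theta(x_a),\\
h&=\max_{a\sim a'}\|x_a-x_{a'}\|, & v&=\nu h^2 .
\end{aligned}
\end{equation}
Let $\mathcal Y\subseteq\{y:\|y\|\le\beta\}$ be nonempty, compact, and convex,
and put
\begin{equation}
\mu=v\bigl(\tfrac12+2\gamma\beta\bigr).
\label{eq:mu}
\end{equation}
For all nodes $a,b$, all $y\in\mathcal Y$, and all $w$ with
$\|w\|\le\gamma\mu$, we require
\begin{subequations}\label{eq:tube}
\begin{align}
-A_bF_a-G_b(y,y)+w&\in\mathcal Y,\label{eq:selfmap}\\
2\|G_b(y,\cdot)\|+2\gamma^2v&<1 .\label{eq:contract}
\end{align}
\end{subequations}
For $\xi\in\mathcal B(r)$, averages are taken at $q=D(\xi-\widehat\xi)/r$, or
at $q=0$ if $r=0$. Thus $\E\xi_{\mathbf a}=\xi$, and the tube
$\bar x+\mathcal Y$ moves with $\xi$.

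\begin{theorem}[Lattice regular-root certificate]
\label{thm:pf}
If \eqref{eq:tube} holds, then for every $\xi\in\mathcal B(r)$ the PF
equations have exactly one root in $\bar x+\mathcal Y$. This root has a
nonsingular Jacobian and depends continuously on $\xi$.
\end{theorem}

\begin{proof}
Since $F$ is affine apart from $Q(x,x)$,
\[
F(\bar x,u,\xi)=\bar F-\Cov_Q(x,x).
\]
Lemma~\ref{lem:cov} with $\mathcal T=\bar AQ=\bar G$ gives
$\|\bar A\Cov_Q(x,x)\|\le\gamma v/2$. Since $J$ is affine and $A_aJ_a=I$,
\[
E:=I-\bar AJ(\bar x)=\Cov(A,J).
\]
By Lemma~\ref{lem:anchor},
\[
(A_a-A_{a'})(J_b-J_{b'})y
=-4G_a\bigl(x_a-x_{a'},G_{a'}(x_b-x_{b'},y)\bigr).
\]
For $a\sim a'$ and $b\sim b'$ this has norm at most $4\gamma^2h^2\|y\|$.
Hence $\|E\|\le2\gamma^2v$.

Define $\Phi(y)=y-\bar AF(\bar x+y,u,\xi)$. By \eqref{eq:expand},
\[
\Phi(y)=-\bar A\bar F-\bar G(y,y)+w,\quad w=\bar A\Cov_Q(x,x)+Ey .
\]
For $y\in\mathcal Y$, the two estimates give $\|w\|\le\gamma\mu$. The vector
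$\Phi(y)$ is the mean of the left-hand side of \eqref{eq:selfmap} over two
independent random nodes. Convexity gives $\Phi(y)\in\mathcal Y$.

The derivative is $\Phi'(y)=E-2\bar G(y,\cdot)$. By \eqref{eq:contract} and
compactness, its norm on $\mathcal Y$ is bounded by a constant below one that
does not depend on $\xi$. Banach's theorem gives a unique fixed point, which
is continuous in $\xi$. Finally, $\bar AJ(\bar x+y)=I-\Phi'(y)$ is
nonsingular, so both factors are nonsingular. The fixed points are therefore
exactly the roots, and they are regular.
\end{proof}

At $\xi=\widehat\xi$ the tube is $x_0+\mathcal Y$. We call its root the
\emph{center root}.

\subsection{Averaged Adjoint Safety Containment}

Let $\zeta$ bound the differences of neighboring residuals:
\begin{equation}
\|A_a(F_b-F_{b'})\|\le\zeta\qquad\forall a,\ \forall b\sim b' .
\label{eq:zeta}
\end{equation}
For all nodes $a$ and all $y\in\mathcal Y$, we require
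\begin{equation}
\mathsf M_a-\Lambda_aF_a+\mathsf R_a(y,y)\succ\theta(\mu+\nu h\zeta)I .
\label{eq:nodesafe}
\end{equation}

\begin{theorem}[Lattice sample-safe radius]
\label{thm:safe}
Suppose that \eqref{eq:tube}--\eqref{eq:nodesafe} hold and that the center
root carries the target-branch label. Then
$\mathcal B(r)\subseteq\mathcal S^{\rm cert}(u)$, and \eqref{eq:onesided}
holds.
\end{theorem}

\begin{proof}
Fix $\xi\in\mathcal B(r)$, and let $\bar x+y$ be the root from
Theorem~\ref{thm:pf}. With $\bar\Lambda$ held fixed, the function
$\mathsf N=\mathsf M-\bar\Lambda F$ equals $\mathsf M$ at this root. Its
quadratic part is $\bar{\mathsf R}$. Its state derivative at $\bar x$ is
\[
\mathsf L(\bar x)-\bar\Lambda J(\bar x)=\Cov(\Lambda,J),
\]
because $\mathsf L$ is affine and $\mathsf L(x_a)=\Lambda_aJ_a$. Its value at
$(\bar x,u,\xi)$ is
$\bar{\mathsf M}-\bar\Lambda\bar F-\Cov_{\bar{\mathsf R}}(x,x)$. Expanding
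$\mathsf N$ about $\bar x$ gives the exact identity
\begin{equation}
\begin{aligned}
\mathsf M(\bar x+y,u,\xi)
={}&\E\bigl[\mathsf M_{\mathbf a}-\Lambda_{\mathbf a}F_{\mathbf a}
 +\mathsf R_{\mathbf a}(y,y)\bigr]\\
&+\Cov(\Lambda,F)-\Cov_{\bar{\mathsf R}}(x,x)\\
&+\Cov(\Lambda,J)y .
\end{aligned}
\label{eq:identity}
\end{equation}
For $a\sim a'$ and $b\sim b'$, Lemma~\ref{lem:anchor} gives
\begin{align*}
\|(\Lambda_a-\Lambda_{a'})(F_b-F_{b'})\|_2&\le2\theta h\zeta,\\
\|(\Lambda_a-\Lambda_{a'})(J_b-J_{b'})y\|_2&\le4\theta\gamma h^2\beta .
\end{align*}
By Lemma~\ref{lem:cov}, the three covariance terms in \eqref{eq:identity}
have norms at most $\theta\nu h\zeta$, $\theta v/2$, and
$2\theta\gamma v\beta$. These bounds sum to $\theta(\mu+\nu h\zeta)$.
Averaging \eqref{eq:nodesafe} shows that \eqref{eq:identity} is positive
definite, which proves \eqref{eq:safeball}.
\end{proof}

To recover \cite[Th.~2]{zc}, take $k=1$ and one common anchor, so that
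$h=v=\mu=0$. Let $\mathcal Y$ be the component tube and $\omega$ the Perron
scaling of that paper. Its self-mapping, contraction, and vertex conditions
imply \eqref{eq:selfmap}, \eqref{eq:contract}, and \eqref{eq:nodesafe},
respectively.

\subsection{Finite Conic Certificate}

Take $\mathcal Y=\{y:\|y\|\le\beta\}$ with $\beta\ge0$. Conditions
\eqref{eq:tube}--\eqref{eq:nodesafe} then follow from
\begin{equation}
\boxed{
\begin{gathered}
\|A_bF_a\|+\gamma(\chi+\mu)\le\beta,\qquad \beta^2\le\chi,\\
2\gamma\beta+2\gamma^2v<1,\qquad \|A_a(F_b-F_{b'})\|\le\zeta,\\
\mathsf M_a-\Lambda_aF_a\succ\theta(\chi+\mu+\nu h\zeta)I
\end{gathered}}
\label{eq:conic}
\end{equation}
for all nodes $a,b$ and all $b'\sim b$. By \eqref{eq:mu}, $\mu$ is affine in
$\beta$, so \eqref{eq:conic} is jointly convex in $(u,r,\beta,\chi,\zeta)$.
It has $|\mathcal A_k|$ linear matrix inequalities per safety block,
$O(n_xm^2|\mathcal A_k|^2)$ linear inequalities, and one second-order cone.
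The three auxiliary scalars can be chosen in closed form.

\begin{lemma}[Explicit tube]
\label{lem:explicit}
Put $\phi=\max_{a,b}\|A_bF_a\|$, $\beta=2\phi+\gamma v$, $\chi=\beta^2$, and
$\zeta=2\phi$. If $\gamma\beta\le1/6$, then the first two lines of
\eqref{eq:conic} hold and $\chi+\mu\le4\phi^2+\frac76v$.
\end{lemma}

\begin{proof}
Since $\gamma^2v\le\gamma\beta\le1/6$,
\[
\phi+\gamma(\chi+\mu)=\beta/2+\beta(\gamma\beta+2\gamma^2v)\le\beta,
\]
and $2\gamma\beta+2\gamma^2v\le2/3$. The choice of $\zeta$ is valid by the
triangle inequality. Also,
$\chi=4\phi^2+\gamma v(4\phi+\gamma v)\le4\phi^2+2\gamma\beta v$. Thus
$\chi+\mu\le4\phi^2+v(\frac12+4\gamma\beta)$.
\end{proof}

\subsection{Two-Sided Radius Guarantee}

Fix $u$ with $\dc>0$. Let $r_k$ be the supremum of the radii for which
\eqref{eq:conic} is feasible at level $k$ for some anchors with center root
$x^c$.

\begin{theorem}[Tight certified radius]
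\label{thm:main}
Let $0\le r<\dc$ and take the anchors $x_a=x_{\rm PF}(\xi_a)$. Then
\eqref{eq:conic} is feasible, with center root $x^c$, whenever
\begin{equation}
\max\{k,k^2/m\}\ge\max\{24\kpf(r),\,5\ksf(r)\}.
\label{eq:level}
\end{equation}
Consequently, $r_k\to\dc$ on every instance. If the instance is
$K$-transversal and $\max\{k,k^2/m\}\ge24K$, then
\begin{equation}
\boxed{\Bigl(1-5K\min\Bigl\{\frac1k,\frac m{k^2}\Bigr\}\Bigr)\dc
\le r_k\le\dc .}
\label{eq:twosided}
\end{equation}
\end{theorem}

\begin{proof}
The derivative of $x_{\rm PF}$ with respect to $D\xi$ is $-A_xCD^{-1}$. The
branch is therefore $\sigma_r$-Lipschitz on the convex set $\mathcal B(r)$ in
the metric $\|D\cdot\|_1$. Hence
\[
h\le2r\sigma_r/k,\qquad v\le4(r\sigma_r)^2\nu/k^2 .
\]
We have $\gamma\le\gamma_r$, $\theta\le\theta_r$, and
$k^2/\nu=\max\{k,k^2/m\}$. Thus \eqref{eq:level} gives $\gamma^2v\le1/6$ and
$\theta v\le\frac45\lambda_r$.

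All $F_a$ vanish, so Lemma~\ref{lem:explicit} applies with $\phi=\zeta=0$. It
gives $\theta(\chi+\mu)\le\frac{14}{15}\lambda_r$, whereas
$\mathsf M_a\succeq\lambda_rI$. This proves \eqref{eq:conic}. The center root
is $x_0=x^c$.

For each $r<\dc$, condition \eqref{eq:level} holds for all large $k$.
Theorem~\ref{thm:safe} gives $r_k\le\dc$, so $r_k\to\dc$. Under
\eqref{eq:transversal}, the radius $r=(1-5K\nu/k^2)\dc$ satisfies
\eqref{eq:level}, which proves \eqref{eq:twosided}.
\end{proof}

Convergence also holds when the first failure is voltage collapse; the
growth of the indices then sets the rate through \eqref{eq:level}. The
sufficient level $\max\{24\kpf,5\ksf\}$ has no explicit dependence on $m$,
$n_x$, or the size of $\mathsf M$.

The anchors can be computed from $x^c$ to the accuracy required. Let $\nin$
denote the input size.

\begin{proposition}[Approximation scheme]
\label{prop:ptas}
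Given $x^c$, $r$, and $K\ge1$, there is a test with $\nin^{O(K)}$ arithmetic
operations that rejects if $r\ge\dc$, and accepts if $r<\dc$ and
$\kpf(r),\ksf(r)\le K$.
\end{proposition}

\begin{proof}
Take $k=\lceil100K\rceil$ and $x_0=x^c$. Visit the nodes in order of
$\|a\|_1$. For $a\ne0$, choose an earlier node $b$ with $\|a-b\|_1=1$. Obtain
$x_a$ from $x_b$ by $\lceil\log_2(11\sqrt k)\rceil$ chord steps
$x\leftarrow x-A_bF(x,u,\xi_a)$. Accept if all $J_a$ are nonsingular and the
values in Lemma~\ref{lem:explicit} satisfy \eqref{eq:conic}. The operation
count follows from $|\mathcal A_k|\le(2m+1)^k$. Acceptance implies $r<\dc$ by
Theorem~\ref{thm:safe}.

Now suppose that $r<\dc$ and both indices are at most $K$. Put
$\ell=r\sigma_r/k$, $\delta=\ell/(10\sqrt k)$, and
$x_a^*=x_{\rm PF}(\xi_a)$. Then
\[
\gamma_r\ell\sqrt k\le0.1,\qquad \theta_rk\ell^2\le0.01\lambda_r,\qquad
\gamma_r\delta\le0.01 .
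\]
If $x$ is within $\delta$ of a branch point $x^*$, then
$A_{x^*}J(x)=I+2G_{x^*}(x-x^*,\cdot)$ is nonsingular. Composing the
identities of Lemma~\ref{lem:anchor} with $Q$ and taking entrywise absolute
values gives
\[
\gamma(x)\le\gamma_r(1+2\delta\gamma(x)),\qquad
\theta(x)\le\theta_r(1+2\delta\gamma(x)).
\]
Hence $\gamma(x)\le1.03\gamma_r$ and $\theta(x)\le1.03\theta_r$.

Assume inductively that $\|x_b-x_b^*\|\le\delta$. The chord iteration starts
within $1.1\ell$ of $x_a^*$. On that ball its derivative $-2G_b(x-x_b,\cdot)$
has norm at most $2(1.03\gamma_r)(2.2\ell)<0.46$. Therefore
$\|x_a-x_a^*\|\le\delta$ at every node. It follows that $h\le2.2\ell$ and that
$\|x_a-x_b\|\le2.2k\ell$ for all $a,b$.

With $y=x_a^*-x_a$, expansion \eqref{eq:expand} gives
\begin{align*}
A_bF_a&=-y-2G_b(x_a-x_b,y)-G_b(y,y),\\
\mathsf M_a-\Lambda_aF_a&=\mathsf M(x_a^*,u,\xi_a)-\mathsf R_a(y,y).
\end{align*}
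The first identity yields $\phi\le1.5\delta\sqrt k=0.15\ell$, so
$\gamma\beta\le0.09$ and Lemma~\ref{lem:explicit} applies. The second yields
$\mathsf M_a-\Lambda_aF_a\succeq(\lambda_r-\theta\delta^2)I$. Finally,
\[
\theta\bigl(\delta^2+4\phi^2+\tfrac76v+2\nu h\phi\bigr)
\le7\theta_rk\ell^2\le0.07\lambda_r .
\]
The test accepts, even if the spectral norm defining $\theta$ is replaced by
an upper bound accurate to a factor of two.
\end{proof}

On a $K$-transversal instance with $K\ge1$, the test with parameter
$K/\epsilon$ accepts every $r\le(1-\epsilon)\dc$. Doubling or halving,
followed by bisection, returns a certified radius of at least
$(1-2\epsilon)\dc$ after $O(1+|\log\dc|+\log(1/\epsilon))$ tests.

The last inequality in \eqref{eq:onesided} can also be closed.
Parameter-dependent Lyapunov matrices are a standard tool for explicit
matrix polytopes \cite{op}. Here the Lyapunov matrix is treated as part of
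the implicit state.

\begin{proposition}[Physical distance]
\label{prop:phys}
Suppose that $\dph>0$ and that $A_{\rm dyn}$ is computed from $(x,u,\xi)$ by a
fixed sequence of arithmetic operations whose divisors do not vanish on
$\mathcal S^{\rm phys}(u)$. Then the model has an affine--quadratic
augmentation with $\dc=\dph$. For this augmentation, $r_k\to\dph$.
\end{proposition}

\begin{proof}
Append to the state a copy of $(u,\xi)$ and one variable per operation. Each
new variable satisfies a linear equation, or $z=z_1z_2$, or $zz_2=z_1$. Also
append a symmetric matrix $X$ with
$A_{\rm dyn}^{\mathsf T}X+XA_{\rm dyn}+I=0$, and replace the stability pencil
by $X$. The new Jacobian is block triangular. Its diagonal blocks are $J$,
ones, the divisors, and the Lyapunov operator.

On a physically safe ball, $A_{\rm dyn}$ is Hurwitz. The Lyapunov operator is
then nonsingular, and $X\succ0$ is continuous, so \eqref{eq:safeball} holds.
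Conversely, \eqref{eq:safeball} makes $J$ nonsingular and the divisors
nonzero, and $X\succ0$ proves that $A_{\rm dyn}$ is Hurwitz. The two models
have the same safe balls, and Theorem~\ref{thm:main} applies.
\end{proof}

The augmented instance need not be transversal, so only the level bound
\eqref{eq:level} is asserted for it.

\section{Certified WDRO-OPF and Its Complexity}
\label{sec:master}

\subsection{Convex Master and Distributional Guarantee}

The master problem replaces $\dc_i$ in \eqref{eq:risk} by a variable radius
$r^{(i)}\ge0$ subject to \eqref{eq:conic}. A sample without anchors is given
$r^{(i)}=0$ and no block. The nominal forecast is given a block of radius
zero. For a convex cost and dispatch set, the master is convex. Every
feasible point with labelled center roots satisfies \eqref{eq:risk}. The
label concerns only the node $a=0$ and can be propagated between dispatches
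as in \cite[Prop.~1]{zc}.

Refining the lattice does not force the dispatch step to zero. With exact
anchors at $(\bar u,r)$, a step $\Delta u$ gives $F_a=B\Delta u$ at every
node, so $\zeta=0$ is admissible. By Lemma~\ref{lem:explicit}, the PF
constraints hold whenever $\gamma\phi\le1/24$ and $\gamma^2v\le1/12$, where
$\phi=\max_b\|A_bB\Delta u\|$. The step adds $4\theta\phi^2$ to the bound on
the safety buffer.

The radius guarantee gives the following converse to the safety of the
master.

\begin{proposition}[Distributional tightness]
Let $\epsilon\in(0,1)$. Suppose that an admissible dispatch $u$ is safe at the
nominal forecast and satisfies \eqref{eq:risk} with Wasserstein radius
$\rho/(1-\epsilon)$ and variables $(t,s)$. Put
$r^{(i)}=(1-\epsilon)\min\{\dc_i,t\}$. If \eqref{eq:level} holds at each
positive $r^{(i)}$, then $u$ is feasible for the master with Wasserstein
radius $\rho$, anchored at $u$ and these radii. If these samples are
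$K$-transversal, $k\ge\max\{24K,5K/\epsilon\}$ suffices.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} makes every block feasible. Moreover,
$r^{(i)}\ge(1-\epsilon)(t-s_i)$. The variables $(1-\epsilon)(t,s)$ therefore
satisfy the risk constraints with radius $\rho$. The last claim follows from
\eqref{eq:transversal}.
\end{proof}

\subsection{Near-Optimality of the Exponent}

Proposition~\ref{prop:ptas} solves each of the following tasks with exponent
$O(K)$. Here $K_0$ is a fixed constant.
\begin{itemize}
\item[(T1)] For an instance without safety blocks, reject if $r\ge\dc$, and
accept if $r<\dc$ and $\kpf(r)\le K$.
\item[(T2)] For a $K_0$-transversal instance, return a number in
$[(1-1/K)\dc,\dc]$.
\end{itemize}

The lower bound uses a known gap reduction. For a graph
$(\mathcal V,\mathcal E)$ on $n$ vertices, put
\[
W(y)=-\frac1{|\mathcal E|}\sum_{bb'\in\mathcal E}y_by_{b'},\qquad
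W^*=\max_{y\in[-1,1]^n}W(y).
\]
The maximum is attained at a sign vector, and $(1+W^*)/2$ is the largest
fraction of edges in a cut. There are rational constants
$\tau,\Delta\in(0,1)$ and a polynomial-time map from 3-SAT formulas with $n_0$
clauses to 5-regular graphs with $n\le n_0(\log n_0)^{O(1)}$ vertices, such
that $W^*\ge\tau+\Delta$ for satisfiable formulas and $W^*\le\tau-\Delta$
otherwise. This follows from Dinur's PCP theorem \cite{dinur} and
linear-size reductions; see the proof of \cite[Th.~6.1]{flp}. We combine it
with the familiar device of listing all assignments to groups of variables,
used for example in \cite{aim}.

\begin{theorem}[Complexity lower bound]
\label{thm:lower}
There is an absolute constant $K_0$ for which the following holds. If (T1)
or (T2) can be solved in time polynomial in $\nin$ and $K$, then
$\mathrm P=\mathrm{NP}$. If either can be solved in time
$\nin^{O(K^{1-\vartheta})}$ for some $\vartheta\in(0,1)$, then 3-SAT can be
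solved in time $2^{O(n_0^{1-\vartheta/6})}$. Both statements hold for radial
AC networks in branch variables, with affine allocation of the errors,
$D=I$, unit weights $\omega$, and, in (T2), one line-flow limit.
\end{theorem}

\begin{proof}
Implied constants depend only on $\tau$ and $\Delta$.

\emph{Step 1: A quadratic function on the ball.}
Orient the edges and partition $\mathcal V$ into groups $\mathcal V_g$,
$g\in\mathbb Z_p$. Let $\mathcal E_{gg'}$ be the edges from $\mathcal V_g$ to
$\mathcal V_{g'}$, and put
\[
L=\max_{g,g'}|\mathcal E_{gg'}|,\qquad
\varpi=\frac{p^2L}{|\mathcal E|}\ge1,\qquad K_1=p\varpi^2 .
\]
The sample is $\widehat\xi=0$. The error $\xi=q$ has one coordinate $q_{g,z}$
for each group $g$ and each $z\in\{\pm1\}^{\mathcal V_g}$. Define
$t_g=\sum_zq_{g,z}$ and, for $b\in\mathcal V_g$, $y_b=\sum_zq_{g,z}z_b$. Set
\begin{align*}
T&=p\textstyle\sum_g(t_g-1/p)^2,\\
\psi(q)&=\frac{\Delta}{300K_1}
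\Bigl(\tau-p^2W(y)+\frac{3\varpi^2}{\Delta}T\Bigr).
\end{align*}
For a satisfiable formula, let $q^*$ put mass $1/p$ on the restriction of an
optimal sign vector to each group. Then $T=0$, and
\begin{equation}
\|q^*\|_1=\mathbf 1^{\mathsf T}q^*=1,\qquad \psi(q^*)\le-\Omega(1/K_1).
\label{eq:sat}
\end{equation}

For an unsatisfiable formula, take $\|q\|_1\le1$ and let
$n_g=\sum_z|q_{g,z}|$. Since $\sum_gn_g\le1$ and $t_g\le n_g$,
\[
\textstyle\sum_g(n_g-\frac1p)_+\le\sum_g(\frac1p-n_g)_+
\le\sum_g|t_g-\frac1p|\le\sqrt T .
\]
Let $y'$ be $y$ clipped to $[-1/p,1/p]$. For $b\in\mathcal V_g$ we have
$|y_b|,|y_b'|\le n_g$ and $|y_b-y_b'|\le(n_g-1/p)_+$. Summing over the edges
gives
\[
p^2W(y)\le W(py')+2\varpi\sqrt T
\le W^*+\frac\Delta2+\frac{2\varpi^2}\Delta T .
\]
Hence $\psi=\Omega(1/K_1+T/p)$. Each partial derivative of $p^2W(y)$ in $q$ is
at most $2\varpi$ in magnitude, and each partial derivative of $T$ is at most
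$2\sqrt{pT}$. Thus $\|\nabla\psi\|_\infty=O(K_1^{-1/2}+\sqrt{T/p})$. On the
unit ball we obtain
\begin{equation}
\psi=\Omega(1/K_1),\qquad \|\nabla\psi\|_\infty=O(\sqrt\psi).
\label{eq:unsat}
\end{equation}

\emph{Step 2: Signed squares.}
Call a linear form in $q$ \emph{bounded} if its coefficients lie in
$[-1,1]$. The rows of a Hadamard matrix, restricted to $p$ columns, give at
most $2p$ vectors $\varsigma\in\{\pm1\}^p$ with
$\E\varsigma\varsigma^{\mathsf T}=I$. Then
$\sum_gt_g^2=\E(\varsigma^{\mathsf T}t)^2$, and each $\varsigma^{\mathsf T}t$ is
bounded.

For $j\in\mathbb Z_p$ and $l\le L$, let $Y_g$ and $Y_g'$ be the values of $y$
at the tail and head of the $l$-th edge of $\mathcal E_{g,g+j}$. Set both to
zero if that edge is absent. Then
\[
\textstyle\sum_gY_gY_g'
=\E\bigl[(\tfrac12\varsigma^{\mathsf T}(Y+Y'))^2
-(\tfrac12\varsigma^{\mathsf T}(Y-Y'))^2\bigr].
\]
The tails lie in distinct groups, and so do the heads, so these forms are
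bounded. Summing over $(j,l)$ writes $p^2W(y)$ as a signed sum of squares of
total absolute weight at most $2p\varpi\le2K_1$. Using
$T=p\sum_gt_g^2-2\sum_gt_g+1$, we get
\begin{equation}
\begin{gathered}
\psi=\psi_0+\psi_1^{\mathsf T}q+\textstyle\sum_f\pi_f(H_fq)^2,\\
\psi_0+\|\psi_1\|_\infty+\textstyle\sum_f|\pi_f|\le1/20,
\end{gathered}
\label{eq:squares}
\end{equation}
with $\psi_0>0$ and polynomially many (in $n$) bounded forms $H_f$.

\emph{Step 3: The network.}
Join two unit-voltage generator buses by a lossless tie line. Let $s$ and $c$
be the sine and cosine of its angle. For each $f$, attach a purely resistive
feeder of resistance $\eta/|\pi_f|$. It is attached to the sending bus if
$\pi_f>0$ and to the receiving bus otherwise. It supplies the
unity-power-factor net load $|\pi_f|H_fq$. Writing its current as
$|\pi_f|w_f$, we have
\begin{equation}
w_f-\eta w_f^2=H_fq,\qquad c^2+s^2=1 .
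\label{eq:network}
\end{equation}
The feeder loss is $\eta|\pi_f|w_f^2$. Each generator supplies its own loads,
a scheduled exchange that is affine in $q$, and half of the total losses. The
tie flow is the scheduled exchange minus $\frac\eta2\sum_f\pi_fw_f^2$. Put
\[
\widetilde\psi=\psi_0+\psi_1^{\mathsf T}q+\textstyle\sum_f\pi_fw_f^2 .
\]
With tie susceptance $\eta/2$ or $2\eta$ and a suitable schedule, the tie
equation is
\begin{equation}
\text{(T1): } s=1-\widetilde\psi,\qquad
\text{(T2): } 4s=\mathbf 1^{\mathsf T}q-\widetilde\psi .
\label{eq:tie}
\end{equation}
Equations \eqref{eq:network} and \eqref{eq:tie} are affine--quadratic in the
state $x=(w,s,c)$. The center root has $w=0$ and $c>0$.

For $\|q\|_1\le2$ and small $\eta$, the target root $w_f$ differs from $H_fq$
by $O(\eta)$ in value and in each partial derivative. The same then holds for
$\widetilde\psi$ and $\psi$. Choose $\eta$ as a sufficiently small constant
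multiple of $1/K_1$. Then \eqref{eq:sat} and \eqref{eq:unsat} hold for
$\widetilde\psi$. By \eqref{eq:squares}, $|\widetilde\psi|$ and
$\|\nabla\widetilde\psi\|_\infty$ are at most $1/4$ for $\|q\|_1\le2$.

Solving the triangular Jacobian system in the order $w,s,c$ gives
$\|A_x\|=O(1/c)$. Each component of $Q$ has absolute coefficient sum at most
two, and the entries of $C$ are $O(1)$. Hence $\gamma(x)$ and $\sigma(x)$ are
$O(1/c)$.

\emph{Step 4: Task (T1).}
Take $r=1$. For a satisfiable formula, continuation to $q^*$ would give
$s>1$, so $\dc\le1$. Otherwise, \eqref{eq:unsat} shows that
\[
c=\bigl(\widetilde\psi(2-\widetilde\psi)\bigr)^{1/2}
\ge\widetilde\psi^{1/2}=\Omega(K_1^{-1/2})
\]
on the unit ball. Thus $\dc>1$ and $\gamma_1=O(\sqrt{K_1})$. The partial
derivatives of $w$ and $s$ are $O(1)$. Those of $c$ are at most
$\|\nabla\widetilde\psi\|_\infty/c=O(1)$ in magnitude. So $\sigma_1=O(1)$ and
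$\kpf(1)=O(K_1)$. Task (T1) with $K=O(K_1)$ therefore decides the formula.

\emph{Step 5: Task (T2).}
Impose the flow limit
$\mathsf M=1-4s=1-\mathbf 1^{\mathsf T}q+\widetilde\psi>0$. For $\|q\|_1\le2$ we
have $|s|\le9/16$. The branch is regular there, and $\gamma(x)$, $\theta(x)$,
and $\sigma(x)$ are $O(1)$. Since $\mathsf M>0$ at $0$ and $\mathsf M<0$ at
$2\mathbf e_1$, we have $0<\dc<2$.

Every partial derivative of $\mathsf M$ in $q$ lies in $[-5/4,-3/4]$. If
$\|q\|_1\le r<\dc$, then $\mathsf M\ge0$ at $q+(\dc-r)\mathbf e_1$. Hence
$\lambda_r\ge\frac34(\dc-r)$, and the instance is $K_0$-transversal for an
absolute constant $K_0$.

For a satisfiable formula, $\mathsf M<0$ at $q^*$, so $\dc<1$. Otherwise,
$\mathsf M\ge\widetilde\psi=\Omega(1/K_1)$ on the unit ball, so
$\dc\ge1+\Omega(1/K_1)$. Task (T2) with $K=O(K_1)$ separates the two cases.

\emph{Step 6: Choice of the partition.}
With $p=n$ singleton groups, $\nin$ and $K_1$ are polynomial in $n$. This
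proves the first statement.

For the second, let $p$ be a power of two in $[n^{1/5},2n^{1/5}]$. Assign the
vertices to groups uniformly and four-wise independently. The variances of
$|\mathcal V_g|$ and $|\mathcal E_{gg'}|$ are at most $n/p$ and
$9|\mathcal E|/p^2$, because an edge meets at most eight others. By
Chebyshev's inequality, the probability that some count exceeds twice its
mean is at most $p^2/n+9p^4/|\mathcal E|$. This is below one for large $n$.

Searching a polynomial-size four-wise independent family thus finds a
partition with $|\mathcal V_g|\le2n/p$ and $\varpi\le2$. The instance has
$K_1\le4p$ and is built in time $2^{O(n^{4/5})}$. The assumed algorithm runs
on it in time $2^{O(n^{1-\vartheta/5})}$, which is
$2^{O(n_0^{1-\vartheta/6})}$.
\end{proof}

The hypothesis that 3-SAT has no such algorithm is weaker than the
exponential time hypothesis, which is not used here. See \cite{sh} for a
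recent discussion of hypotheses of this kind.

\section{Case Studies}
\label{sec:cases}

Both studies are analytic and use $D=I$ and unit weights.

\subsection{Unbounded Loss of a Single Anchor}

Consider the magnitude identity $x_2^2=1+x_1^2$ with $x_1=\xi$, sample
$\widehat\xi=0$, center root $(0,1)$, and limits $-d<x_1<d$. Then $\dc=d$. When
anchored at the center root, the fixed-point map of \cite{zc} has derivative
$I-J(x^c)^{-1}J(x)$, with eigenvalue $1-x_2$. Its tube must contain the root
with $x_2=\sqrt{1+r^2}$. Contraction in any norm forces $r<\sqrt3$. The
captured fraction is below $\sqrt3/d$ for every choice of scalings and
majorants.

On this instance, $\sigma(x)=1$, $\gamma(x)=1/x_2\le1$, and $\theta(x)=0$.
Theorem~\ref{thm:main} gives $r_k=\dc$ for $k=\lceil5d\rceil$, with $2k+1$
anchors.

\subsection{Two-Bus Stability Boundary}

The two-bus study of \cite{zc} has transfer $0.6-0.05\xi_1+0.05\xi_2$,
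critical transfer $0.602$, and $\dc=0.04$. Its reported relative gap is
$0.1656\%$. The line susceptance and the inactive limits are not specified
there. We take unit susceptance and omit those limits, so the comparison is
indicative.

Let $(c,s)$ be the cosine and sine of the line angle, and let
$\mathsf M=c-\sqrt{1-0.602^2}$. On every safe ball, $c>0.798$,
$\gamma(x)=\theta(x)=1/c$, and $\sigma(x)=0.05$. Since $s/c\ge0.75$ for
$s\ge0.6$, we have $\lambda_r\ge0.0375(\dc-r)$. At $r=(1-\epsilon)\dc$ this
gives $\kpf<10^{-5}$ and $\ksf\le0.0034/\epsilon$. By \eqref{eq:level}, the
relative gap is at most $0.034/k^2$ for $k\ge2$, as listed in
Table~\ref{tab:gap}.

\begin{table}[ht]
\centering
\caption{Guaranteed Relative Gap in the Two-Bus Study}
\label{tab:gap}
\begin{tabular}{ccc}
\toprule
Level $k$ & Anchors & Upper bound on $1-r_k/\dc$\\
\midrule
5 & 61 & $0.136\%$\\
10 & 221 & $0.034\%$\\
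20 & 841 & $0.0085\%$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Averaging PF anchors over a sparse lattice turns the one-sided radius of
\cite{zc} into a convergent conic certificate. Under bounded conditioning it
is an approximation scheme, and its exponent is nearly optimal under the
stated hypothesis on 3-SAT. The guarantees concern the radii and the risk
constraint; they do not give a globally optimal dispatch. High levels are
expensive when $m$ is large, and performance on large test networks has not
been evaluated.

\end{document}
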